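# Delayed Velocity-Free P+d Teleoperation of Frictionless Robots Needs Force Sensors but No Inertia Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer-based Proportional plus damping (P+d) teleoperation replaces velocity sensors with a dynamic model and measurements of the hand and environment torques. This paper asks which of the two is needed, for frictionless, gravity-compensated robots with $n$ joints, bounded delays and passive terminations. The model is not needed. A filter with $n+1$ states, which uses no inertia or Coriolis data, guarantees bounded position error and bounded, square-integrable velocities under the gain condition known for measured velocities. The torque measurements are needed, among finite-dimensional controllers with locally Lipschitz dynamics, $C^2$ outputs and no direct force feedthrough. If one force channel is missing, a time-varying delay and passive terminations make a velocity or a controller state unbounded under every such P+d law. Without any force sensors, any constant nonzero round-trip delay suffices. Other architectures can remain stable. However, with a missing channel and bounded torques, the smallest $r$ for which they can guarantee velocities in $\mathcal L_r$ is exactly $4$.

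## I. Introduction

Passivity-based control keeps delayed teleoperators stable by dissipating the energy that the communications create [1], [2]. Its simplest form is P+d control. With measured velocities, a P+d controller of stiffness $p$ and damping gains $k_m,k_s$ tolerates all time-varying delays bounded by $\bar d_m,\bar d_s$ if [3]
$$4k_mk_s>p^2(\bar d_m+\bar d_s)^2. \tag{1}$$
This guarantee requires no knowledge of the robot inertias.

When velocities are not measured, they can be supplied by Immersion and Invariance (I&I) observers [4], [5]. Sarras et al. [6] combined such observers with P+d control. Yang, Constantinescu and Shi [7] reduced them to $n+2$ states and listed model uncertainty as future work. These observers integrate a copy of the robot dynamics. They therefore need two things that state feedback does not: the inertia and Coriolis matrices, and the hand and environment torques. Adaptive observers allow unknown friction [8], or uncertain dynamics at the cost of at least $3n$ states [9]. Other schemes dispense with both velocity and force sensors [10], [11]. In particular, [10] obtains global boundedness by leaving the P+d architecture and coupling dynamic controllers instead of the robots.

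This paper determines whether the model or the force measurements make the design of [7] work. Its contributions are:

1. Compared to [6], [7], the proposed filter uses no inertia matrix, no Coriolis matrix and no bounds on them, and it has $n+1$ states. Given the interaction torques and gravity compensation, it recovers the guarantees of [3] under (1) (Theorems 1 and 2).
2. Compared to the sufficient conditions in [3], [6], [7], the sensing requirement is shown to be necessary. For the controller class of Section V and frictionless robots, velocity-free P+d control cannot be globally stable with a missing force channel, even with an exact model (Theorem 3).
3. Compared to the boundedness result of [10], the price of leaving the P+d architecture is computed. Under the same regularity assumptions, with a missing channel and bounded torques, velocities can be guaranteed to lie in $\mathcal L_4$, but not in $\mathcal L_r$ for any $r<4$ (Theorems 4 and 5).

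The closest earlier impossibility result known to the author is that a sampled-data haptic interface needs physical damping to be passive [12]. The obstructions below involve no sampling, and they cover nonlinear and adaptive controllers.

## II. System Dynamics

The master ($i=m$) and slave ($i=s$) robots obey
$$M_i(q_i)\dot x_i+C_i(q_i,x_i)x_i+g_i(q_i)=\tau_i+f_i,\qquad \dot q_i=x_i\in\mathbb R^n. \tag{2}$$
Here $\tau_i$ is the control torque, $f_m$ is the hand torque and $f_s$ is the environment torque. The functions $M_i,C_i,g_i$ are smooth, and $C_i$ is linear in $x_i$. The index $j$ denotes the other robot, $q_{jd}(t)=q_j(t-d_j(t))$, and $K_i=\frac12x_i^TM_ix_i$. Initial position histories are Lipschitz.

The analysis uses the same properties and assumptions as [7].

- **P1.** $0\prec\lambda_{i1}I\preceq M_i\preceq\lambda_{i2}I$.
- **P2.** $\dot M_i=C_i+C_i^T$.
- **P3.** $\|C_i(q,x)y\|\le c_i\|x\|\|y\|$.
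- **A1.** The delays are measurable and $0\le d_i(t)\le\bar d_i$.
- **A2.** The torques $f_i$ are measurable and locally bounded. There are constants $E_i>0$ such that $\int_0^tx_i^Tf_i\le E_i$ along the solution.

A controller is called *globally stable* if the following holds along every solution, on a finite or infinite interval, that satisfies A1 and A2. The velocities and $q_m-q_s$ are bounded, and the controller state is bounded whenever the positions are.

The force sensor of robot $i$ reads $s_i=S_i(q_i)f_i$, where $S_i$ is a smooth matrix function. The robot has a *missing force channel* if $\operatorname{rank}S_i<n$ on some nonempty open set. Sections III and IV assume rank $n$ everywhere, so that $f_i$ is available.

## III. Filter-Based Controller Design

Choose any constants $a,\kappa>0$, and let $u_i=\tau_i-g_i+f_i$. Each side runs a filter with states $\xi_i\in\mathbb R^n$ and $b_i\in\mathbb R$:
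$$\begin{aligned}
z_i&=\xi_i+b_iq_i, &\qquad \hat x_i&=a\,b_iz_i,\\
\dot\xi_i&=u_i-b_i\hat x_i-\dot b_iq_i, &\qquad \dot b_i&=\kappa b_i\|z_i\|^2.
\end{aligned} \tag{3}$$
The initial state is arbitrary except that $b_i(0)>0$. The control law is
$$\tau_i=-p(q_i-q_{jd})-k_i\hat x_i+g_i,\qquad p,k_i>0. \tag{4}$$
Differentiating $z_i$ gives
$$\dot z_i=u_i+b_i(x_i-\hat x_i). \tag{5}$$

*Remark 1.* By (5), $z_i$ is the momentum of a virtual mass $1/(ab_i)$ with velocity $\hat x_i$. This mass receives the same torque as the robot and is pulled toward the robot velocity by a dashpot $b_i$. Adaptation makes the mass lighter and the dashpot stronger. The filter is designed to dissipate energy, and it is not claimed to be an exponentially convergent observer.

*Remark 2.* The ingredients of (3) have precedents. The integration by parts behind (5) is that of I&I observers [4], [7]. Integrating torques to estimate momentum is used in [13], and fusing position with acceleration data in [14]. Nondecreasing adaptive gains appear in [15], and gains that also scale the error in [16]. The new point is that they yield the global dissipation inequality (9) without a model.

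## IV. Stability Analysis

### A. Dissipativity of the filter

Drop the index $i$, and define
$$y=M^{-1}z,\qquad e=x-y,\qquad U=\frac{e^TMe}{2b}.$$
By (2) and P2, $\frac{d}{dt}(Mx)=u+C^Tx$, where $C=C(q,x)$. Subtracting (5) cancels the applied torque:
$$\tfrac{d}{dt}(Me)=C^Tx-b(x-\hat x).$$
Since $\frac{d}{dt}\big(\frac12e^TMe\big)=e^T\frac{d}{dt}(Me)-\frac12e^T\dot Me$, a second use of P2 gives
$$\dot U=x^T\hat x-\|x\|^2+y^Tx-y^T\hat x+\frac{y^TCe}{b}-\frac{\dot b}{b}U. \tag{6}$$

Fix $\varepsilon\in(0,1)$. Properties P1 and P3, Young's inequality and $\|e\|^2\le2bU/\lambda_1$ give
$$y^Tx\le\frac\varepsilon2\|x\|^2+\frac{\|z\|^2}{2\varepsilon\lambda_1^2},\qquad
y^T\hat x\ge\frac{ab}{\lambda_2}\|z\|^2,\qquad
\frac{y^TCe}{b}\le\frac\varepsilon2\|x\|^2+\frac{c^2\|z\|^2U}{\varepsilon\lambda_1^3b}.$$
Substitution in (6) yields
$$\dot U\le x^T\hat x-(1-\varepsilon)\|x\|^2+\|z\|^2\left[\frac1{2\varepsilon\lambda_1^2}-\frac{ab}{\lambda_2}+\Big(\frac{c^2}{\varepsilon\lambda_1^3b}-\kappa\Big)U\right]. \tag{7}$$
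The bracket is at most $-ab/(2\lambda_2)$ whenever
$$b\ge b^*:=\max\left\{\frac{\lambda_2}{a\varepsilon\lambda_1^2},\ \frac{c^2}{\kappa\varepsilon\lambda_1^3}\right\}. \tag{8}$$

It remains to treat the set $I$ of times at which $b<b^*$. Because $b$ is nondecreasing, $I$ is empty or an initial interval. In the second case the equation for $b$ gives
$$\int_I\|z\|^2\le\kappa^{-1}\ln\big(b^*/b(0)\big).$$
On $I$,
$$x^T\hat x-(1-\varepsilon)\|x\|^2\le\frac{(ab^*)^2}{4(1-\varepsilon)}\|z\|^2.$$
Hence (7) implies $\dot U\le L\|z\|^2(1+U)$ on $I$, with a constant $L$ that does not depend on $u$. By Gronwall's inequality, $U$ has a bound on $I$ that does not depend on $u$.

Therefore, at all times, the last term of (7) is at most
$$-\frac{ab\|z\|^2}{2\lambda_2}=-\frac{a\dot b}{2\kappa\lambda_2}$$
plus a nonnegative function whose total integral is bounded independently of $u$. Integrating (7) proves the following.

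**Theorem 1.** *For every robot satisfying P1–P3, all $a,\kappa,b(0)>0$ and every $\varepsilon\in(0,1)$, there is a constant $\beta$ such that, for every input $u$ and throughout the solution,*
$$U(t)+\frac{a\,b(t)}{2\kappa\lambda_2}+(1-\varepsilon)\int_0^t\|x\|^2\le\beta+\int_0^tx^T\hat x. \tag{9}$$
*The constant depends only on $\varepsilon,a,\kappa,\lambda_1,\lambda_2,c,b(0)$ and $U(0)$.*

Thus, up to a finite energy offset, the torque $-k\hat x$ dissipates at least any prescribed fraction below one of what the ideal damper $-kx$ dissipates.

### B. The closed loop

Assume (1), and set
$$\rho=\frac{p(\bar d_m+\bar d_s)}{2\sqrt{k_mk_s}}<1,\qquad \mu_i=\frac p2\sqrt{\frac{k_i}{k_j}}.$$
As in [7], let $V=V_1+V_2+V_3$, with
$$V_1=K_m+K_s+\frac p2\|q_m-q_s\|^2,\qquad V_2=\sum_i\Big(E_i-\int_0^tx_i^Tf_i\Big),$$
$$V_3=\sum_i\mu_i\int_{-\bar d_i}^0\int_{t+\theta}^t\|x_i(\sigma)\|^2\,d\sigma\,d\theta.$$
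All three terms are nonnegative. From (2), (4) and P2,
$$\dot V_1+\dot V_2=-\sum_i\Big(k_ix_i^T\hat x_i+p\,x_i^T\int_{t-d_j}^tx_j\Big).$$
Completing the square under the integral gives
$$-p\,x_i^T\int_{t-d_j}^tx_j-\mu_j\int_{t-d_j}^t\|x_j\|^2\le\frac{\bar d_jp^2}{4\mu_j}\|x_i\|^2.$$
Since $\bar d_i\mu_i+\bar d_jp^2/(4\mu_j)=\rho k_i$, it follows that
$$\dot V\le\sum_ik_i\big(\rho\|x_i\|^2-x_i^T\hat x_i\big). \tag{10}$$
Integrate (10) and apply (9) with $\varepsilon=(1-\rho)/2$:
$$V(t)+\sum_ik_i\Big(U_i(t)+\frac{a\,b_i(t)}{2\kappa\lambda_{i2}}+\varepsilon\int_0^t\|x_i\|^2\Big)\le V(0)+\sum_ik_i\beta_i.$$

Consequently $x_i$, $q_m-q_s$, $b_i$ and $U_i$ are bounded, and $x_i\in\mathcal L_2$. Then $e_i$, $z_i$, $\hat x_i$ and $\tau_i-g_i$ are bounded too. The state $\xi_i=z_i-b_iq_i$ is bounded whenever $q_i$ is, and finite escape is excluded. Boundedness of $b_i$ also gives $z_i\in\mathcal L_2$.

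Suppose further that both $f_i$ are bounded. Then $\dot x_i$ and $\dot z_i$ are bounded, so $x_i\to0$ and $z_i\to0$ by Barbalat's lemma. Integrating $\frac d{dt}(M_ix_i)=u_i+C_i^Tx_i$ over $[t,t+1]$ now gives
$$p\big(q_i(t)-q_j(t)\big)-\int_t^{t+1}f_i\ \longrightarrow\ 0. \tag{11}$$
These conclusions are collected below.

**Theorem 2.** *Under P1–P3, A1, A2 and (1), the controller (3)–(4) is globally stable for all $a,\kappa,b_i(0)>0$. The gains $b_i$ and the torques $\tau_i-g_i$ are bounded, and $x_m,x_s\in\mathcal L_2$. If the interaction torques are bounded, the velocities tend to zero and the force reflection property (11) holds. If, in addition, one of these torques tends to zero, then $q_m-q_s\to0$.*

*Remark 3.* An active user could make $b_i$ grow indefinitely. If $\lambda_1,\lambda_2,c$ are known, as in [7], the gain can be allowed to relax. Take $\varepsilon=(1-\rho)/3$ and $b(0)\ge b^*$, and use
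$$\dot b=\kappa b\|z\|^2-\nu(b-b^*).$$
Then $b\ge b^*$ at all times, and (7) acquires a term no larger than $\nu U\le(\nu/b^*)(\lambda_2\|x\|^2+\|z\|^2/\lambda_1)$. For small $\nu>0$,
$$\dot U\le x^T\hat x-(1-2\varepsilon)\|x\|^2-\frac{ab}{4\lambda_2}\|z\|^2.$$
Together with (10), this makes $b\|z\|^2$ integrable. Hence $b\to b^*$, and the conclusions of Theorem 2 follow as before.

## V. Necessity of Force Measurements

A *velocity-free P+d controller* is any controller of the form
$$\tau_i=-p(q_i-q_{jd})+g_i+h_i(\xi_i,q_i),\qquad \dot\xi_i=F_i(\xi_i,q_i,q_{jd},s_i),\qquad p>0. \tag{12}$$
From now on, $\xi_i$ denotes the whole controller state on side $i$, of any finite dimension, and $\xi=(\xi_m,\xi_s)$. The maps $F_i$ are locally Lipschitz and the $h_i$ are $C^2$. They may depend on the exact model. The class contains (3)–(4), the controller of [7], and damping based on linear position filters.

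### A. Prescribed motions

The counterexamples prescribe the motion and define $f_i$ by (2). They consist of rounds $N=1,2,\dots$, each starting and ending with both robots at rest at the same point $q_0$. The initial position histories equal $q_0$, and time is reset at the start of each round. The initial controller state and the budgets $E_m,E_s>0$ are arbitrary.

Within a round, the work done by termination $i$ is
$$\int_0^tx_i^Tf_i=K_i(t)-\int_0^tx_i^T(\tau_i-g_i). \tag{13}$$
Its *reserve* is $E_i$ minus all the work it has done so far. Assumption A2 says that the reserves stay nonnegative. Each round is assigned an integer $B$ that measures the size of its starting data. Constants in $O(\cdot)$ depend only on $B$ and on the fixed system.

Suppose that the master has a missing force channel. Within the open set where $\operatorname{rank}S_m<n$, choose $q_0$ at which the rank is maximal. The rank is constant near $q_0$, so $\ker(S_mM_m)$ contains a smooth unit vector field there. Let $\gamma(\theta)$, $|\theta|\le\theta_0$, be its integral curve through $q_0$, and put $\ell=\gamma'(0)$. Reduce $\theta_0$ so that $\ell^T\gamma'\ge\frac12$.

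Along $q_m=\gamma(\theta(t))$, the sensor reads
$$s_m=S_m\Big[\big(M_m\gamma''+C_m(\gamma,\gamma')\gamma'\big)\dot\theta^2+g_m-\tau_m\Big]. \tag{14}$$
The acceleration $\ddot\theta$ is absent. Thus $\dot\xi$ does not grow with the frequency of a vibration of bounded speed.

The following estimates bound the work that a controller can exchange with such a vibration. Let $H(\xi,\theta)$ be $C^2$, and let $G(\xi,\theta)=\int_0^\theta H(\xi,\sigma)\,d\sigma$. If $\theta(0)=0$, then
$$\int_0^tH\dot\theta=G(\xi(t),\theta(t))-\int_0^t\partial_\xi G\,\dot\xi.$$
Suppose that $|\theta|\le\delta$ and that $\xi,\dot\xi$ are $O(1)$ on $[0,T]$. Then
$$\int_0^tH\dot\theta=O(\delta),\qquad 0\le t\le T. \tag{15}$$
Suppose also that $\theta(T)=0$, and that $\xi-\xi^0$ and $\dot\xi-\dot\xi^0$ are $O(\delta)$ for some reference trajectory $\xi^0$. Since $\partial_\xi G=\theta\,\partial_\xi H(\xi,0)+O(\theta^2)$,
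$$\int_0^TH\dot\theta=-\int_0^T\theta\psi+O(\delta^2),\qquad \psi:=\partial_\xi H(\xi^0,0)\,\dot\xi^0. \tag{16}$$

### B. One missing channel and a time-varying delay

Consider (12), with a missing master channel and $\bar d_s>0$. The environment will move the slave slightly, and the delay will convert this motion into a force in phase with a vibration of the master.

Let $R$ be the operator's reserve at the start of round $N$. By induction, $R\ge E_m$. Set
$$B=\lceil R+\|\xi(0)\|\rceil,\qquad v=\sqrt{R/\lambda_{m2}}.$$
Fix a smooth $\varphi$, supported in $[0,1]$ and equal to $1$ on $[\frac13,\frac23]$. On $[0,T]$, prescribe
$$q_s=q_0+\eta\,\varphi(t/T)\,\ell,\qquad q_m=\gamma(\theta),\qquad 0<|\eta|\le T^2.$$
On the middle third of the round, let $\theta=\frac v\omega\big(1-\cos\omega(t-T/3)\big)$, and let $\theta=0$ elsewhere. Here $\omega T/3\in2\pi\mathbb N$ and $2v/\omega\le\theta_0$. Set $d_m=0$. Set $d_s(t)=t$ when $\eta\dot\theta<0$, and $d_s(t)=0$ otherwise.

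The slave acceleration is bounded independently of $T$. By (14), $\dot\xi$ is therefore bounded independently of $T,\eta,\omega$, as long as $T\le1$ and $\xi$ is within distance $1$ of $\xi(0)$. Choose $T=T(B)\le\min\{1,\bar d_s\}$ so that $\xi$ stays within this distance for the whole round. Then A1 holds.

*Environment.* By (13), its work at any time in the round is $O(|\eta|)$. Let $\xi_s^0$ be the slave controller state when both robots are held at $q_0$. Require $\omega\ge1/|\eta|$. Gronwall's inequality then gives
$$\tau_s-g_s=h_s(\xi_s^0,q_0)+O(|\eta|).$$
The work over the full round is thus $-\eta J+O(\eta^2)$, where $J$ depends on neither $\eta$ nor $\omega$. Choose the sign of $\eta$ so that $\eta J\ge0$.

For some $L=L(B)$, the work is now at most $L|\eta|$ during the round and at most $L\eta^2$ at its end. Take $|\eta|=\eta_0(B)/N$, where
$$0<\eta_0\le T^2,\qquad L\eta_0\le E_s/2,\qquad L\eta_0^2\le E_s/4.$$
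Since $\sum N^{-2}<2$, the environment satisfies A2.

*Operator.* Split the master torque as
$$\tau_m-g_m=p(q_{sd}-q_0)+\big[h_m-p(q_m-q_0)\big].$$
The first term has power $p\max\{\eta\dot\theta,0\}\,\ell^T\gamma'\ge0$. Its work over the round is at least $p|\eta|vT/(6\pi)$. The work of the second term is $O(1/\omega)$ at all times, by (15). Also, $K_m\le R/2$.

For sufficiently large $\omega$, the reserve therefore stays nonnegative and ends the round at no less than
$$R+\frac{p\,\eta_0(B)\,T(B)\,v}{12\pi N}. \tag{17}$$

Suppose that $x_m$ and $\xi$ were bounded over all rounds. The master reaches speed $v$ in each round, so $R$ would be bounded and $B$ would take finitely many values. Since $v\ge\sqrt{E_m/\lambda_{m2}}$, (17) and $\sum1/N=\infty$ would give $R\to\infty$, a contradiction.

### C. No force sensors and constant delays

Now let $S_m=S_s=0$ in (12), and let the delays be constant with $D=d_m+d_s>0$. Fix any $q_0$ and any unit vector $\ell$. Each round lasts $3D$.

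Let $\xi^0$ be the controller state obtained by holding both robots at $q_0$ throughout the round. If $\xi^0$ escapes in finite time, holding the robots is already a counterexample, because it involves no work. Otherwise, let $R$ be the smaller of the two reserves. By induction, $R\ge\min_iE_i$. Set
$$B=\lceil R+\max\|\xi^0\|\rceil,\qquad v^2=\frac{R}{4\max_i\lambda_{i2}}.$$

Fix a smooth $\chi\ge0$ that has maximum $1$ and is positive exactly on $(0,2D)$. Prescribe $q_i=q_0+\theta_i\ell$, where
$$\theta_i=\frac v\omega\chi(t)\sin(\omega t+\alpha_i),\qquad \alpha_m=0,\qquad \alpha_s=\omega d_s+\frac\pi2,$$
and $\omega D$ is an odd multiple of $\pi$. The delayed signals vanish before the round ends. On both sides, the choice of phases gives
$$\theta_j(t-d_j)=\frac v\omega\chi(t-d_j)\cos(\omega t+\alpha_i).$$
The delayed position therefore does the following work on robot $i$:
$$p\int_0^{3D}\theta_j(t-d_j)\,\dot\theta_i\,dt=\frac{pv^2}{2\omega}\int_0^{3D}\chi(t)\chi(t-d_j)\,dt+O(\omega^{-2}). \tag{18}$$
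The last integral is positive because $d_j<2D$.

For large $\omega$, Gronwall's inequality shows that $\xi$ exists on the round and that $\xi-\xi^0$ and $\dot\xi-\dot\xi^0$ are $O(1/\omega)$. Apply (16) with $H=\ell^Th_i-p\theta_i$. The function $\psi$ is Lipschitz in time, so integration by parts gives $\int\theta_i\psi=O(\omega^{-2})$. The remaining control torque thus does only $O(\omega^{-2})$ work over the round. At intermediate times, both contributions are $O(1/\omega)$.

Choose $\omega=\omega(B)$ large. Then $|\theta_i|\le1$, $\|\xi-\xi^0\|\le1$, and the peak speeds lie in $[v/2,2v]$, so $K_i\le R/2$. By (13) and (18), both reserves stay nonnegative. Both also increase by at least a positive amount that depends only on $B$. If the velocities and $\xi$ were bounded, then $R$ and $B$ would be bounded and yet $R\to\infty$, a contradiction.

Sections V-B and V-C prove the following.

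**Theorem 3.** *Consider robots (2) satisfying P1–P3, any controller (12), any initial controller state and any $E_m,E_s>0$. In each of the following cases, there is a solution satisfying A1 and A2 along which the positions are bounded but a velocity or the controller state is unbounded.*

*(a) The master has a missing force channel, $\bar d_s>0$, and the delays are suitably chosen.*

*(b) Neither robot has a force sensor, and the delays are any admissible constants with $d_m+d_s>0$.*

The roles of master and slave can be exchanged in (a). Combining it with Theorem 2 gives an exact criterion.

**Corollary.** *Let P1–P3 hold, let $\bar d_m,\bar d_s>0$, and let $S_m,S_s$ have constant ranks. A globally stable controller of the form (12) exists if and only if both ranks equal $n$.*

*Remark 4.* Case (a) uses a discontinuous delay, which A1 permits and Theorem 2 tolerates. Neither case restricts the size or frequency of the interaction torques. In case (b), if bounded positions keep the filter states bounded, as they do for stable linear filters, then it is a velocity that is unbounded.

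### D. Other architectures

Theorem 3 does not apply to [10], where the delayed coupling acts on controller states. To cover arbitrary architectures, set the delays to zero and allow any centralized controller
$$\tau_i=g_i+h_i(\xi,q_m,q_s),\qquad \dot\xi=F(\xi,q_m,q_s,s_m,s_s), \tag{19}$$
with $F$ locally Lipschitz and $h_i$ of class $C^2$. Suppose that the master has a missing force channel.

Hold the slave at $q_0$, so that the environment does no work. Prescribe
$$q_m=\gamma(\theta),\qquad \theta=\pm\frac v\omega(1-\cos\omega t),\qquad v\le1,\qquad 2v/\omega\le\theta_0.$$
By (14), $\dot\xi$ is a locally Lipschitz function of $(\xi,\theta,\dot\theta^2)$. Let $B=\lceil\|\xi(0)\|\rceil$. Choose $T=T(B)\le1$ so that $\xi$ stays within distance $1$ of $\xi(0)$ on $[0,T]$ for all these motions, including $\theta=0$.

Take $\omega\ge4\pi/T$, and let the round consist of the largest whole number of periods that fits in $[0,T]$. It lasts at least $T/2$. By (13), the operator's work is $K_m-\int H\dot\theta$, with $H=\gamma'^Th_m$. Two choices of $v$ and $\omega$ will be used.

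*Constant speed amplitude.* Fix $v>0$ with $\lambda_{m2}v^2\le E_m$. By (15), $\omega$ can be chosen so large that $|\int_0^tH\dot\theta|\le2^{-N-1}E_m$ throughout round $N$. Then A2 holds, and the mean square speed is $v^2/2$ in every round.

*Bounded acceleration.* Take $\omega=1/v$, so that $|\ddot\theta|\le1$, $|\theta|\le2v^2$ and $\dot\theta^2\le v^2$. Let $\xi^0$ be the response to $\theta=0$. By Gronwall's inequality, $\xi-\xi^0$ and $\dot\xi-\dot\xi^0$ are $O(v^2)$. By (16), the work over the round is $\int\theta\psi+O(v^4)$. Choose the sign of $\theta$ so that the first term is nonpositive.

For some $L=L(B)$, the work is then at most $Lv^4$ at the end of the round. By (15), it is at most $Lv^2$ during the round. In round $N$, set
$$v=v_0(B)\,\zeta_N,\qquad \zeta_N=\big(N\ln^2(N+2)\big)^{-1/4}<1.$$
The series $\sum\zeta_N^4$ converges. Choose $v_0>0$ small enough to meet the restrictions above and to satisfy
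$$Lv_0^2\le E_m/2,\qquad Lv_0^4\sum_N\zeta_N^4\le E_m/2.$$
Then A2 holds.

If $\xi$ is bounded, $B$ takes finitely many values, so the rounds fill $[0,\infty)$ under either choice. Under the second choice, (2) also shows that $f_m$ and $f_s$ are bounded. Moreover, $\int\|x_m\|^r$ is at least a positive multiple of $\sum\zeta_N^r$, which diverges for $r<4$. This proves the following.

**Theorem 4.** *Let P1–P3 hold, let the delays be zero, and let the master have a missing force channel. For every globally stable controller (19) and all $E_m,E_s>0$, each of the following occurs along some solution on $[0,\infty)$ that satisfies A2.*

*(a) The master speed has a positive mean square over $[0,\infty)$.*

*(b) The interaction torques are bounded, and $x_m\notin\mathcal L_r$ for every $0<r<4$.*

To see that the exponent $4$ is attained, consider a massless version of the dynamic controller of [10]. With $k_0>0$ and Lipschitz initial histories for $\xi_i$, let
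$$\tau_i=g_i-k_0(q_i-\xi_i),\qquad k_i\dot\xi_i=k_0(q_i-\xi_i)-p(\xi_i-\xi_{jd}), \tag{20}$$
where $\xi_{jd}(t)=\xi_j(t-d_j(t))$. At zero delay, this controller has the form (19).

In Section IV-B, replace $V_1$ by
$$K_m+K_s+\frac{k_0}2\sum_i\|q_i-\xi_i\|^2+\frac p2\|\xi_m-\xi_s\|^2,$$
and replace $x_i$ by $\dot\xi_i$ in $V_3$. Then
$$\dot V_1+\dot V_2=-\sum_i\big(k_i\|\dot\xi_i\|^2+p\,\dot\xi_i^T(\xi_j-\xi_{jd})\big).$$
The calculation that gave (10) now gives $\dot V\le-(1-\rho)\sum_ik_i\|\dot\xi_i\|^2$. Under (1), the controller is therefore globally stable and $\dot\xi_i\in\mathcal L_2$.

Since $\|\xi_j-\xi_{jd}\|\le\int_{t-\bar d_j}^t\|\dot\xi_j\|$, the difference $\xi_j-\xi_{jd}$ lies in $\mathcal L_2$. By (20), $q_i=A_i+w_i$, where
$$A_i=\xi_i+\frac p{k_0}(\xi_i-\xi_j),\qquad w_i=\frac{k_i\dot\xi_i+p(\xi_j-\xi_{jd})}{k_0}.$$
Thus $\dot A_i\in\mathcal L_2$ and $w_i\in\mathcal L_2$. Also, $w_i=q_i-A_i$ is bounded and locally absolutely continuous.

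If $f_i$ is bounded, so is $\dot x_i$. Write
$$Q(t):=\int_0^t\|x_i\|^4=\int_0^t\|x_i\|^2x_i^T(\dot A_i+\dot w_i).$$
Integrating the second term by parts and using the Cauchy–Schwarz inequality gives
$$Q\le\big(\|x_i\|_{\mathcal L_\infty}\|\dot A_i\|_{\mathcal L_2}+3\|\dot x_i\|_{\mathcal L_\infty}\|w_i\|_{\mathcal L_2}\big)\sqrt Q+2\|x_i\|_{\mathcal L_\infty}^3\|w_i\|_{\mathcal L_\infty}.$$
Hence $Q$ is bounded, which proves the last result.

**Theorem 5.** *Under P1–P3, A1, A2 and (1), the position-only controller (20) is globally stable. If the interaction torques are bounded, then $x_m,x_s\in\mathcal L_4$.*

## VI. Examples

The examples in this section are analytical.

For a point mass $m_0$ and a frozen gain $b$, (5) gives a frequency response from $x$ to $\hat x$ with real part
$$\frac{ab\,m_0\,\omega^2+a^2b^4}{\omega^2+a^2b^4}.$$
This is at least $1$ at every frequency once the virtual mass $1/(ab)$ is no larger than $m_0$. In contrast, a proper stable filter of position alone gives damping of order at most $\omega^{-2}$ at high frequency. A delayed spring can supply negative damping of order $\omega^{-1}$. Section V-C extends this imbalance to nonlinear and adaptive filters.

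The teleoperator simulated in [7] has $p=100$, $k_m=k_s=20$, $\bar d_m=0.2$ and $\bar d_s=0.1$, so $\rho=0.75$. By Theorem 2, these gains remain valid with (3), without knowledge of the inertia or Coriolis matrices. By Theorem 3(a), if one component of the hand torque is unavailable, no gains and no redesign of the observers within (12) can preserve global stability.

## VII. Conclusions

For frictionless robots, this paper has separated the two resources used by observer-based P+d teleoperation. The inertia and Coriolis model can be discarded, because an $(n+1)$-state filter driven by positions and torques recovers the state feedback guarantees under the same gain condition. Within the controller class (12), none of the force channels can be discarded. A different architecture restores boundedness without them, but under bounded torques the best guaranteed integrability of the velocities weakens from $\mathcal L_2$ to $\mathcal L_4$. Sensor noise, gravity errors, direct force feedthrough, and the amount of joint friction that can replace a force sensor have not been analyzed.
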